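\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\bar{x}}
\newcommand{\Ab}{\bar{A}}
\newcommand{\Clim}{C_{\lim}}
\newcommand{\Creg}{C_{\mathrm{reg}}}
\newcommand{\Dreg}{D_{\mathrm{reg}}}
\newcommand{\Kfull}{K_{\mathrm{full}}}
\newcommand{\ycmd}{y_{\mathrm{cmd}}}
\newcommand{\zmax}{z_{\max}}
\newcommand{\zmin}{z_{\min}}
\newcommand{\umax}{u_{\max}}
\newcommand{\umin}{u_{\min}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
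\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{An Elementary Proof of the Feasibility Criterion for Simultaneous
Input-Output Constraints in a Class of LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yoon, Hussain, and Annaswamy recently gave a necessary and sufficient
condition for a control barrier function (CBF) governor to stay feasible and
to enforce box constraints on both an input and an output. Their setting is a
linear plant under stabilizing proportional-integral feedback, with a square,
minimum-phase constrained output of relative degree one and with boxes that
contain the origin in their interiors. This paper gives a short,
self-contained proof of their theorem in the same setting. All constraint
limits are multiplied by the least factor, not below one, that makes the
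governor feasible. The resulting closed loop is globally Lipschitz, and a
single scalar inequality shows that the factor stays equal to one. No theory
of parametric quadratic programming and no continuation argument is used.
Their second theorem, that large enough input and command limits always give
feasibility on a compact operating set, is then obtained from one linear
feedback.
\end{abstract}

\section{Introduction}\label{sec:intro}

A control barrier function (CBF) turns a state constraint into an inequality
on the control, which is usually imposed through a quadratic program (QP)
\cite{Ames19,XiaoBelta22}. When the input and the output are both
constrained, these inequalities may conflict. One must then decide whether the
QP remains solvable along every trajectory that starts in a given set.

The authors of \cite{PartI} answer this question for a governor that modifies
the command of an LTI loop with integral action. Their main result,
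\cite[Thm.~1]{PartI}, reduces it to the signs of finitely many numbers, one
for each extreme ray of a cone. The proof combines Farkas' lemma, the
piecewise affine structure of multiparametric QPs \cite{Bemporad02}, local
existence of solutions, the comparison lemma, a normal form, and a
continuation argument based on closed-loop stability. A second result,
\cite[Thm.~2]{PartI}, shows that wider input and command limits restore
feasibility; it is proved by sorting the rays into three classes and
identifying those of the last class. The companion paper \cite{PartII}
restates both results and gives examples. The authors of \cite{Mousavi26} also
use Farkas' lemma, and prove persistent feasibility when the constraint
normals form linearly independent parallel families and the optimizer is a
saturation. Compatibility of the CBFs of an output box alone is shown in
\cite{Cohen25}. Neither result covers the governor of \cite{PartI}, which has
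$3m$ pairs of constraints on $m$ variables.

In this paper, we prove both theorems of \cite{PartI} under the assumptions
made there (Assumption~\ref{ass}). The simplification has three sources.
(1) A scaling of the constraints defines the governor at every state, so that
solutions are global from the start, and one inequality then gives feasibility
and invariance for both operating sets of \cite{PartI}. (2) A comparison of two
optimizers along a common direction shows that the governor is Lipschitz,
without multipliers, critical regions, or constraint qualifications. (3) One
explicit feedback replaces the classification of rays. Beyond calculus and
linear algebra, the only result that we quote without proof is the
Picard--Lindel\"of theorem.

Several ingredients are known. The theorems, and the plan of passing from
pointwise feasibility to invariance through a Lipschitz feedback, are due to
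\cite{PartI}. Proposition~\ref{prop:farkas} is a form of Farkas' lemma, proved
by the familiar least-squares method (cf.~\cite{Dax97}). The statement of
Proposition~\ref{prop:lip} is classical \cite{Yen95,Bemporad02}, and the idea
of moving two optimizers toward each other comes from the proximity arguments
of \cite{Cook86,Granot90}. Lemma~\ref{lem:eta} is the usual normal form
\cite{Isidori95}, as in \cite[Lemma~1]{PartI}. Dilation of invariant sets is a
standard tool \cite{Blanchini15}, and CBF constraints are relaxed to keep a QP
solvable in \cite{Zeng21} and in the simulations of \cite{PartII}. Here the
relaxation is only a device of the proof.

Section~\ref{sec:setting} gives the setting and Section~\ref{sec:governor} the
governor. The main theorem is proved in Section~\ref{sec:solution} and the
relaxation theorem in Section~\ref{sec:design}. We follow the notation of
\cite{PartI}, with the additions in Table~\ref{tab:notation}. Vector
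inequalities are componentwise, $\|\cdot\|$ is the Euclidean norm, and
$(a;b)$ denotes $a$ stacked on $b$.

\begin{table}[t]
\caption{Additional notation.}\label{tab:notation}
\centering\footnotesize
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$p$ & look-ahead output $z+\dot z/\alpha_1$\\
$G_z$, $G_u$ & state coefficients of the CBF inequalities \eqref{eq:filters}\\
$P(b)$, $\pi(b,r)$ & polytope $\{A_\zeta\zeta\le b\}$, its point nearest to $r$\\
$F_\sigma(\xb)$ & feasible set with all limits scaled by $\sigma$ \eqref{eq:Fsigma}\\
$s(\xb)$ & least $\sigma\ge1$ with $F_\sigma(\xb)\ne\varnothing$ \eqref{eq:s}\\
\hline
\end{tabular}
\end{table}

\section{Problem Setting}\label{sec:setting}

The plant, integrator, controller, and constrained output are
\begin{align*}
\dot x_p&=A_px_p+B_pu, & \dot e_I&=\Creg x_p+\Dreg u-y_g,\\
u&=-K_Px_p-K_Ie_I, & z&=\Clim x_p,
\end{align*}
with $x_p\in\R^{n_p}$ and $u,z,e_I,y_g\in\R^m$. In the state $\xb:=(x_p;e_I)$,
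\begin{gather}
\dot\xb=\Ab\xb+B_yy_g,\qquad z=C_z\xb,\qquad u=-\Kfull\xb,\label{eq:loop}\\
\Ab:=\begin{bmatrix}A_p-B_pK_P&-B_pK_I\\
\Creg-\Dreg K_P&-\Dreg K_I\end{bmatrix},\quad
B_y:=\begin{bmatrix}0\\-I_m\end{bmatrix},\notag
\end{gather}
where $C_z:=[\Clim\ \ 0]$ and $\Kfull:=[K_P\ \ K_I]$. The signal $y_g$ should
stay close to a given command $\ycmd$ while $z$ and $u$ remain in the boxes
\[
\Z:=\{\zmin\le z\le\zmax\},\qquad \U:=\{\umin\le u\le\umax\}.
\]

\begin{assumption}\label{ass}
The limits satisfy $\zmin<0<\zmax$ and $\umin<0<\umax$, and
\begin{itemize}
\item[(A1)] $H_u:=\Clim B_p$ is nonsingular;
\item[(A2)] every invariant zero, that is, every $\mu\in\mathbb C$ at which
$\left[\begin{smallmatrix}A_p-\mu I&B_p\\ \Clim&0\end{smallmatrix}\right]$ is
singular, has negative real part;
\item[(A3)] $\Ab$ is Hurwitz.
\end{itemize}
\end{assumption}

Assumption~\ref{ass} is in force throughout. By (A3), $K_I$ is nonsingular,
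since $K_Iv=0$ gives $\Ab(0;v)=0$.

\section{The I-O CBF Governor}\label{sec:governor}

Fix $\alpha_1,\alpha_2,\alpha_u,\alpha_g>0$. The input-output (I-O) CBF
Governor of \cite{PartI} is built from $h_1^+:=\zmax-z$, $h_1^-:=z-\zmin$,
$h_u^+:=\umax-u$, $h_u^-:=u-\umin$, and
\begin{gather*}
\psi_1^\pm:=\dot h_1^\pm+\alpha_1h_1^\pm,\qquad
\psi_2^\pm:=\dot\psi_1^\pm+\alpha_2\psi_1^\pm,\\
\psi_u^\pm:=\dot h_u^\pm+\alpha_uh_u^\pm .
\end{gather*}
With derivatives taken along \eqref{eq:loop} at $y_g=\zeta$, let $F(\xb)$ be
the set of $\zeta\in\R^m$ for which $\psi_2^\pm\ge0$, $\psi_u^\pm\ge0$, and
$\|\zeta\|_\infty\le\alpha_g$. The governor is
\begin{equation}\label{eq:qp}
y_g:=\argmin_{\zeta\in F(\xb)}\|\zeta-\ycmd\|^2,
\end{equation}
and its operating set is
$\Omega:=\{\xb:\ h_1^\pm,\psi_1^\pm,h_u^\pm\ge0\}$.

These sets are easier to read in terms of
\[
p:=z+\dot z/\alpha_1 .
\]
Since $C_zB_y=0$, both $\dot z=C_z\Ab\xb$ and $p$ are linear functions of
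$\xb$. We have $\psi_1^+=\alpha_1(\zmax-p)$ and $\psi_1^-=\alpha_1(p-\zmin)$,
so
\begin{equation}\label{eq:omega}
\Omega=\{\xb:\ z\in\Z,\ p\in\Z,\ u\in\U\}.
\end{equation}
Likewise, $\psi_2^\pm\ge0$ says that $p+\dot p/\alpha_2\in\Z$, and
$\psi_u^\pm\ge0$ says that $u+\dot u/\alpha_u\in\U$. By \eqref{eq:loop},
\begin{equation}\label{eq:filters}
p+\frac{\dot p}{\alpha_2}=\frac{H_uK_I\zeta+G_z\xb}{\alpha_1\alpha_2},\quad
u+\frac{\dot u}{\alpha_u}=\frac{K_I\zeta-G_u\xb}{\alpha_u},
\end{equation}
where $G_z:=C_z(\Ab+\alpha_1I)(\Ab+\alpha_2I)$ and
$G_u:=\Kfull(\Ab+\alpha_uI)$. Hence $F(\xb)=P(B_\zeta\xb+b_0)$, where
$P(b):=\{\zeta:A_\zeta\zeta\le b\}$ and
\begin{align*}
A_\zeta&:=(H_uK_I;\,-H_uK_I;\,K_I;\,-K_I;\,I_m;\,-I_m),\\
B_\zeta&:=(-G_z;\,G_z;\,G_u;\,-G_u;\,0;\,0),\\
b_0&:=(\alpha_1\alpha_2\zmax;\,-\alpha_1\alpha_2\zmin;\\
&\qquad\ \alpha_u\umax;\,-\alpha_u\umin;\,\alpha_g\mathbf 1;\,\alpha_g\mathbf 1).
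\end{align*}
Every entry of $b_0$ is positive. For $\sigma\ge1$ we also set
\begin{equation}\label{eq:Fsigma}
F_\sigma(\xb):=P(B_\zeta\xb+\sigma b_0)=\sigma F(\xb/\sigma).
\end{equation}
By \eqref{eq:filters}, every $\zeta\in F_\sigma(\xb)$ satisfies
\begin{equation}\label{eq:scaled}
p+\dot p/\alpha_2\in\sigma\Z,\qquad u+\dot u/\alpha_u\in\sigma\U .
\end{equation}

\subsection{Statement of the Problem}

\begin{definition}[\cite{PartI}]\label{def:siocf}
The governor satisfies \emph{simultaneous input and output constraint
feasibility} (SIOCF) on a nonempty closed set $S\subseteq\Omega$ if, for every
$\xb(t_0)\in S$ and every bounded piecewise continuous $\ycmd$,
\begin{itemize}
\item[(P1)] the closed loop \eqref{eq:loop}, \eqref{eq:qp} has a unique
solution, with $y_g(t)$ defined for all $t\ge t_0$;
\item[(P2)] $\xb(t)\in S$ for all $t\ge t_0$;
\item[(P3)] $z(t)\in\Z$ and $u(t)\in\U$ for all $t\ge t_0$;
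\item[(P4)] $\|y_g(t)\|_\infty\le\alpha_g$ for all $t\ge t_0$.
\end{itemize}
\end{definition}

Note that (P4) and (A3) make every such solution bounded.

\begin{problem}\label{prob}
Characterize SIOCF on $\Omega$, and on the compact subsets $S_E$ of $\Omega$
defined in \eqref{eq:SE} below.
\end{problem}

\section{Solution to Problem~\ref{prob}}\label{sec:solution}

\subsection{Two Facts about the Quadratic Program}

Let $\lambda^1,\dots,\lambda^N$ be the unit vectors that span the extreme rays
of
\[
\Lambda:=\{\lambda\in\R^{6m}:\ \lambda\ge0,\ A_\zeta\T\lambda=0\}.
\]
Their nonnegative combinations make up $\Lambda$.\footnote{This is the
Minkowski--Weyl theorem for $\Lambda$, and it has a brief proof. Let
$\lambda,\lambda'\in\Lambda\setminus\{0\}$, with the support of $\lambda'$
inside that of $\lambda$. Subtracting from $\lambda$ the largest multiple of
$\lambda'$ that keeps it nonnegative shrinks its support. Hence a nonzero
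element of minimal support is determined by its support up to scale, and, by
induction on the support, these elements generate $\Lambda$. They therefore
span exactly the extreme rays.} For a nonempty set $S$, define
\[
\nu_k(S):=\inf_{\xb\in S}\lambda^{k\top}(B_\zeta\xb+b_0).
\]
When $P(b)\ne\varnothing$, let $\pi(b,r)$ be the unique point of $P(b)$
nearest to $r\in\R^m$.

\begin{proposition}\label{prop:farkas}
$P(b)\neq\varnothing$ if and only if $\lambda^{k\top}b\ge0$ for all $k$.
\end{proposition}

\begin{proposition}\label{prop:lip}
There is a constant $L$ such that
\[
\|\pi(b,r)-\pi(b',r')\|\le L\big(\|b-b'\|+\|r-r'\|\big)
\]
for all $r,r'$ and all $b,b'$ with $P(b)$ and $P(b')$ nonempty.
\end{proposition}

Each proposition, like Lemma~\ref{lem:eta} below, has a short direct proof in
the Appendix.

\subsection{Necessary and Sufficient Conditions}

Let the rows of $W_p\in\R^{(n_p-m)\times n_p}$ be a basis of $\ker B_p\T$, and
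let $T:=(\Clim;W_p)$.

\begin{lemma}\label{lem:eta}
The matrix $T$ is nonsingular. In the partition
$[B_\eta\ \ A_\eta]:=W_pA_pT^{-1}$ with $A_\eta$ square, $A_\eta$ is Hurwitz.
With $B_d:=A_\eta^{-1}B_\eta$ and $\eta:=W_px_p+B_dz$, every solution of
\eqref{eq:loop} satisfies
\begin{equation}\label{eq:eta}
\dot\eta=A_\eta\eta+B_d\dot z ,
\end{equation}
and the linear map $\xb\mapsto(z;\dot z;\eta)$ is injective.
\end{lemma}

Let $\W:=\alpha_1(\Z-\Z)$, the box $\{|w|\le\alpha_1(\zmax-\zmin)\}$. Since
$\dot z=\alpha_1(p-z)$, \eqref{eq:omega} gives
\begin{equation}\label{eq:W}
\xb\in\Omega\ \Longrightarrow\ \dot z\in\W .
\end{equation}

\begin{definition}[\cite{Blanchini15}]\label{def:rpi}
A compact convex set $E\subseteq\R^{n_p-m}$ containing $0$ is \emph{robustly
positively invariant} (RPI) if no solution of $\dot\eta=A_\eta\eta+B_dw$ with
$w(t)\in\W$ leaves $E$ after starting in it.
\end{definition}

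Such sets exist: any large enough sublevel set of a quadratic Lyapunov
function of $A_\eta$ is one. For an RPI set $E$, define
\begin{equation}\label{eq:SE}
S_E:=\{\xb\in\Omega:\ \eta\in E\}.
\end{equation}
By \eqref{eq:W}, $S_E$ is a closed subset of
\begin{equation}\label{eq:K}
\mathcal K:=\{\xb:\ z\in\Z,\ \dot z\in\W,\ \eta\in E\},
\end{equation}
which is compact by Lemma~\ref{lem:eta}. Thus $S_E$ is compact, and it
contains $0$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\alpha_1,\alpha_2,\alpha_u,\alpha_g>0$, and
let $S$ be either $\Omega$ or the compact set $S_E$ of any RPI set $E$. Then
the following are equivalent:
\begin{itemize}
\item[(i)] the governor satisfies SIOCF on $S$;
\item[(ii)] $F(\xb)\ne\varnothing$ for every $\xb\in S$;
\item[(iii)] $\min_k\nu_k(S)\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:farkas} gives (ii)$\Leftrightarrow$(iii), and (P1) at
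$t=t_0$ gives (i)$\Rightarrow$(ii). Assume (ii), and fix $\xb(t_0)\in S$ and
$\ycmd$.

\emph{Step 1: a governor defined everywhere.}
Since $b_0>0$, each $\lambda^{k\top}b_0$ is positive. By
Proposition~\ref{prop:farkas}, the least $\sigma\ge1$ with
$F_\sigma(\xb)\ne\varnothing$ is
\begin{equation}\label{eq:s}
s(\xb):=\max\Big\{1,\ \max_k
\frac{-\lambda^{k\top}B_\zeta\xb}{\lambda^{k\top}b_0}\Big\},
\end{equation}
a globally Lipschitz function. By (ii) and \eqref{eq:Fsigma},
\begin{equation}\label{eq:sbound}
s\le\sigma\ \text{ on }\ \sigma S,\qquad\text{for every }\sigma\ge1 .
\end{equation}
Consider the system
\begin{equation}\label{eq:ext}
\dot\xb=\Ab\xb+B_y\,\pi\big(B_\zeta\xb+s(\xb)b_0,\ \ycmd(t)\big).
\end{equation}
By Proposition~\ref{prop:lip}, its right-hand side is piecewise continuous in
$t$ and globally Lipschitz in $\xb$, uniformly in $t$. The Picard--Lindel\"of
theorem \cite[Thm.~3.2]{Khalil02} states that such a system has exactly one
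solution from $\xb(t_0)$ on each interval $[t_0,t_1]$. Denote it by $\xb(t)$.

\emph{Step 2: the scale factor stays equal to one.}
Fix $t_1>t_0$, let $\bar\alpha:=\max\{\alpha_1,\alpha_2,\alpha_u\}$, and set
\[
\sigma:=\max_{t\in[t_0,t_1]}s(\xb(t)),\qquad
\sigma':=\sigma-(\sigma-1)e^{-\bar\alpha(t_1-t_0)} .
\]
Then $1\le\sigma'\le\sigma$, and \eqref{eq:scaled} holds on $[t_0,t_1]$. We
show that $\xb(t)\in\sigma'S$ on this interval.

Let $\B$ be a box containing $0$, and let $0<\alpha\le\bar\alpha$. Suppose that
$q(t_0)\in\B$ and $q+\dot q/\alpha\in\sigma\B$ on $[t_0,t_1]$. Multiplying by
$\alpha e^{\alpha t}$ and integrating gives, with
$\theta:=e^{-\alpha(t-t_0)}$,
\[
q(t)\in\theta\B+(1-\theta)\sigma\B
=\big(\sigma-(\sigma-1)\theta\big)\B\subseteq\sigma'\B .
\]
Apply this to $p$ and to $u$, using \eqref{eq:scaled}, and then to $z$, using
$z+\dot z/\alpha_1=p\in\sigma\Z$. By \eqref{eq:omega},
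$\xb(t)\in\sigma'\Omega$. If $S=S_E$, then $\eta/\sigma'$ starts in $E$,
because $E$ is convex and contains $0$. By \eqref{eq:eta} and \eqref{eq:W} it
is driven by $\dot z/\sigma'\in\W$, so it stays in $E$. In both cases,
$\xb(t)\in\sigma'S$.

Now \eqref{eq:sbound} yields
\[
\sigma\le\sigma'=\sigma-(\sigma-1)e^{-\bar\alpha(t_1-t_0)},
\]
which forces $\sigma=\sigma'=1$. As $t_1$ is arbitrary, $s(\xb(t))=1$ and
$\xb(t)\in S$ for all $t\ge t_0$.

\emph{Step 3: conclusion.}
The governor \eqref{eq:qp} is defined exactly where $s=1$, and there the
closed loop coincides with \eqref{eq:ext}. Hence $\xb(t)$ solves the closed
loop, and any other solution would also solve \eqref{eq:ext}. This proves (P1)
and (P2). Finally, $S\subseteq\Omega$ gives (P3), and $y_g\in F(\xb)$ gives
(P4).
\end{proof}

\begin{remark}
The cases $S=\Omega$ and $S=S_E$ are parts (a) and (b) of
\cite[Thm.~1]{PartI}. Part (a) is stated there under an additional
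``finiteness condition,'' which is shown in \cite{PartI} to be necessary for
(iii). The equivalence does not need it as a hypothesis.
\end{remark}

\begin{remark}
If $\min_k\nu_k(S_E)=0$, then $S_E$ meets the boundary of the closed set on
which \eqref{eq:qp} is solvable. At such a point the closed-loop vector field
is not defined on a neighborhood, so the usual local existence theorem does
not apply directly. This case is not discussed separately in \cite{PartI}.
Steps 1 and 2 cover it with no further argument.
\end{remark}

\section{Feasibility under a Relaxed Input Constraint}\label{sec:design}

For $\varrho\ge1$, replace $\U$ by $\varrho\,\U$ in the governor, in $\Omega$,
and in (P3), and write $S_E(\varrho)$ for the resulting set \eqref{eq:SE}. The
following is \cite[Thm.~2]{PartI}.

\begin{theorem}\label{thm:relax}
Let Assumption~\ref{ass} hold. For all $\alpha_1,\alpha_2,\alpha_u>0$ and every
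RPI set $E$, there exist $\alpha_g^\star\ge0$ and $\varrho^\star\ge1$ such that
the governor satisfies SIOCF on $S_E(\varrho)$ whenever
$\alpha_g>\alpha_g^\star$ and $\varrho\ge\varrho^\star$.
\end{theorem}

\begin{proof}
The compact set $\mathcal K$ in \eqref{eq:K} does not depend on $\alpha_g$ or
$\varrho$, and it contains every $S_E(\varrho)$. Consider the linear feedback
\[
\zeta^\circ(\xb):=-(H_uK_I)^{-1}G_z\xb .
\]
By \eqref{eq:filters}, it gives $p+\dot p/\alpha_2=0\in\Z$, and it makes
$u+\dot u/\alpha_u$ a linear function of $\xb$. This function is bounded on
$\mathcal K$, and $0$ is interior to $\U$, so its values on $\mathcal K$ lie in
$\varrho^\star\U$ for some $\varrho^\star\ge1$. Let
$\alpha_g^\star:=\max_{\mathcal K}\|\zeta^\circ\|_\infty$. For
$\alpha_g>\alpha_g^\star$ and $\varrho\ge\varrho^\star$, we then have
$\zeta^\circ(\xb)\in F(\xb)$ on $\mathcal K$. Theorem~\ref{thm:main}, applied
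with the box $\varrho\,\U$, completes the proof.
\end{proof}

\begin{remark}
Like \cite[Thm.~2]{PartI}, Theorem~\ref{thm:relax} asserts only that thresholds
exist. The values constructed here require no extreme rays. They need not be
minimal, and they may differ from the values constructed in \cite{PartI}.
\end{remark}

\section{Conclusions}\label{sec:concl}

Under Assumption~\ref{ass}, both theorems of \cite{PartI} have short elementary
proofs. Scaling the constraints gives a globally Lipschitz closed loop. On any
finite interval, the state stays in a dilate of the operating set whose factor
would be smaller than the largest scale factor used, unless both equal one.
This yields feasibility and invariance together. The relaxation theorem then
follows by exhibiting one feasible command. The bound on the number of rays and
the parameter tuning algorithm of \cite{PartI} are not needed for either
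theorem and are not revisited here.

\section*{Appendix}

\subsection*{A. Proof of Proposition~\ref{prop:farkas}}

\begin{proof}
If $\zeta\in P(b)$, then $\lambda^{k\top}b\ge\lambda^{k\top}A_\zeta\zeta=0$.
Conversely, suppose that $\lambda^{k\top}b\ge0$ for all $k$, so that
$\lambda\T b\ge0$ on $\Lambda$. Write $(\cdot)_+$ for the componentwise
positive part. The $C^1$ function $\|(A_\zeta\zeta-b)_+\|^2$ tends to infinity
with $\|\zeta\|$, because $A_\zeta$ contains the blocks $\pm I_m$. It therefore
has a minimizer $\zeta$. The gradient vanishes there, which says that
$\lambda:=(A_\zeta\zeta-b)_+$ lies in $\Lambda$. Hence
\[
\|\lambda\|^2=\lambda\T(A_\zeta\zeta-b)=-\lambda\T b\le0 ,
\]
so $\lambda=0$ and $\zeta\in P(b)$.
\end{proof}

\subsection*{B. Proof of Proposition~\ref{prop:lip}}

\begin{proof}
If no $L$ exists, there are points $\zeta_j=\pi(b_j,r_j)$ and
$\zeta_j'=\pi(b_j',r_j')$ with
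\[
d_j:=\|\zeta_j-\zeta_j'\|>j\big(\|b_j-b_j'\|+\|r_j-r_j'\|\big).
\]
Along a subsequence, $(\zeta_j-\zeta_j')/d_j$ tends to a unit vector $v$. The
slacks $w_j:=b_j-A_\zeta\zeta_j\ge0$ and $w_j':=b_j'-A_\zeta\zeta_j'\ge0$ then
satisfy
\[
(w_j'-w_j)/d_j\to A_\zeta v .
\]
So for large $j$, $w_j'$ is positive in each row where $A_\zeta v$ is positive,
and $w_j$ is positive in each row where $A_\zeta v$ is negative. For each such
$j$ and all small $\varepsilon>0$, it follows that
\[
\zeta_j'+\varepsilon v\in P(b_j'),\qquad \zeta_j-\varepsilon v\in P(b_j).
\]
Since $\zeta_j'$ and $\zeta_j$ are nearest points,
$v\T(\zeta_j'-r_j')\ge0\ge v\T(\zeta_j-r_j)$. Therefore
\[
v\T(\zeta_j-\zeta_j')\le v\T(r_j-r_j')\le d_j/j .
\]
Dividing by $d_j$ and letting $j\to\infty$ gives $1\le0$, a contradiction.
\end{proof}

\subsection*{C. Proof of Lemma~\ref{lem:eta}}

\begin{proof}
The kernel of $W_p$ is the range of $B_p$, on which $\Clim$ is injective by
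(A1). Hence $T$ is nonsingular, and by definition
\begin{equation}\label{eq:WA}
W_pA_p=B_\eta\Clim+A_\eta W_p .
\end{equation}
Let $A_\eta v=\mu v$ with $v\ne0$, and put $x:=T^{-1}(0;v)\neq0$. Then
$\Clim x=0$ and, by \eqref{eq:WA}, $W_p(A_p-\mu I)x=0$. So $(A_p-\mu I)x$ is in
the range of $B_p$, and $\mu$ is an invariant zero. By (A2), $A_\eta$ is
Hurwitz.

Next, $W_pB_p=0$ and \eqref{eq:WA} give
$W_p\dot x_p=B_\eta z+A_\eta W_px_p=A_\eta\eta$, which proves \eqref{eq:eta}.
Finally, if $z$, $\dot z$, and $\eta$ vanish, then $Tx_p=0$. Thus $x_p=0$, and
$0=\dot z=-H_uK_Ie_I$ gives $e_I=0$.
\end{proof}

\end{document}
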